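\documentclass[10pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsthm,amsmath,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\re}{Re}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rmin}{r_{min}^{(N)}}

\begin{document}
\title{Limit Theorems for the Minimum Modulus of Random Sign Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Both tails of the distribution of the smallest eigenvalue modulus are shown to be universal for a class of non-Hermitian matrices which includes random $\pm1$ matrices. The $N\times N$ matrix has independent copies of a symmetric subgaussian variable $\xi$ of variance one as entries, with $\xi$ either real, or complex with $\E\xi^2=0$. No density and no further matching of moments are assumed. For a small absolute constant $c'>0$ and all $r\le N^{c'}$, the probability that no eigenvalue has modulus at most $r$ is asymptotic to its value for the Ginibre ensemble over the same field. For real entries, the probability of an eigenvalue of modulus at most $r$ is $(\sqrt{2/\pi}+o(1))r$ as $r\to0$ and $N\to\infty$, up to an error exponentially small in $N$. This is an eigenvalue counterpart of the asymptotic Spielman--Teng theorem. For complex entries, the Rayleigh and Weibull tails hold in the range $\exp(-N^{c'})\le r\le N^{c'}$. The main step is a comparison of all the eigenvalues in a disk of small polynomial radius about the origin, with a vanishing relative error, and with an additive error and a spatial resolution which are stretched exponentially small.
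\end{abstract}
\maketitle

\section{Introduction}\label{Introduction}

Much of the use of Random Matrix Theory rests on the belief that formulae found for Gaussian matrices remain true when the entries have another distribution. The belief is hardest to justify for rare events and for discrete entries, where arithmetic coincidences might compete with the Gaussian prediction. The minimum modulus of a non-Hermitian matrix is a natural place to test it.

Let $\F=\mathbb R$ and $\beta=1$, or $\F=\mathbb C$ and $\beta=2$. An $N\times N$ Ginibre matrix $G$ over $\F$ has density proportional to $\exp(-\frac\beta2\Tr G^*G)$ \cite{Ginibre}. For an $N\times N$ matrix $X$, let $\Sp X$ denote the multiset of its eigenvalues and $\rmin(X)$ their smallest modulus. No scaling is applied, so the eigenvalues of $G$ have spacing of order one. For $\beta=2$ it is known \cite{GHS,Forrester} that
\begin{equation}\label{product}
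\PP\big(\rmin(G)>r\big)=\prod_{k=1}^{N}\frac{\Gamma(k,r^2)}{\Gamma(k)} .
\end{equation}
O.~V.~Auster \cite{Auster} described the limit of this law through its two tails: a Rayleigh tail $r^2$ on the left and a Weibull tail $\exp(-(\frac14+o(1))r^4)$ on the right. The derivation depends on the explicit joint density of the eigenvalues. The question studied here is whether such tails survive when there is no density at all.

A random variable $\xi$ in $\F$ is called \emph{admissible} if $\xi$ and $-\xi$ have the same law, $\E|\xi|^2=1$, $\E e^{a|\xi|^2}<\infty$ for some $a>0$ and, when $\beta=2$, $\E\xi^2=0$. Throughout, $X$ is an $N\times N$ matrix whose entries are independent copies of a fixed admissible variable. The leading examples are the uniform laws on $\{\pm1\}$ and on $\{\pm1,\pm\mathrm i\}$.

Universality of the local correlation functions was proved by T.~Tao and V.~Vu \cite{TV15} when four moments match the Gaussian ones. In the bulk, this condition was removed by A.~Maltsev and M.~Osman \cite{MO} for complex entries, and in \cite{Osman,DY} for real entries. These works need no symmetry and cover every bulk point. They identify the limiting law of $\rmin(X)$ at fixed $r$, but their errors are additive and at best a power of $N$, which leaves the far tails undetermined. The Gumbel law of the spectral radius is universal for complex entries \cite{CEX}. Under density assumptions, the variance of eigenvalue counts has been found in \cite{CEK}, and the extreme moduli of matrix ratios have been treated in \cite{Vianna}.

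For discrete entries, very small probabilities are well understood for the least singular value $s_N(X)$. For real $\xi$, M.~Rudelson and R.~Vershynin \cite{RV08} proved that $\PP(s_N(X)\le\varepsilon N^{-1/2})\le C\varepsilon+e^{-aN}$. A.~Sah, J.~Sahasrabudhe and M.~Sawhney \cite{SSS} obtained
\begin{equation}\label{SSS}
\PP\big(s_N(X)\le\varepsilon N^{-1/2}\big)=(1+o(1))\,\varepsilon+O(e^{-aN})\qquad(\varepsilon\to0,\ N\to\infty),
\end{equation}
and the Spielman--Teng conjecture itself is the subject of \cite{HC,Gong}. Through the inequality $\rmin\ge s_N$, these results bound $\PP(\rmin(X)\le r)$ by $Cr\sqrt N+e^{-aN}$, which is too large by a factor $\sqrt N$. They give no upper bound for the right tail.

Section~\ref{Methods} introduces the method. The results are stated in Section~\ref{Results}. Section~\ref{Comparison} compares the eigenvalues of $X$ and $G$ near the origin with a relative error. Section~\ref{Right} treats the right tail of the minimum modulus, up to a small power of $N$. Section~\ref{Left} treats the left tail, which for real entries is obtained down to exponentially small radii. Section~\ref{Conclusions} discusses what remains open. The longer proofs are in the appendices.

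\section{Methods}\label{Methods}

The letter $C$ denotes constants which depend only on the law of $\xi$, and $N$ is assumed large. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$. An isometry is a matrix $V$ over $\F$ with $V^*V=I$. A small absolute constant $0<\gamma\le1/100$ is fixed in Lemma~\ref{GaussianRows}, and
\begin{equation}\label{parameters}
m=\lfloor N^{1/1000}\rfloor,\quad \ell=m^\gamma,\quad b=\lfloor\ell^{1/10}\rfloor,\quad d=b^4,\quad c=\gamma^2/30000,\quad R=N^c .
\end{equation}
In particular $R^2\le b^\gamma$. It is convenient to work with
\[
Z=X+e^{-m}G',
\]
where $G'$ is an independent Ginibre matrix. This noise is far below the resolution of the results and is removed at the end.

Two standard inequalities are used repeatedly \cite{Vershynin,Tropp}. If $x$ has independent centred subgaussian coordinates, or is uniform on the sphere of radius $\sqrt p$ in $\F^p$, the Hanson--Wright inequality gives
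\begin{equation}\label{HW}
|x^*Bx-\E x^*Bx|\le C\big(\sqrt t\,\|B\|_\HS+t\|B\|\big)
\end{equation}
with probability at least $1-e^{-3t}$, for $t\ge1$. Bilinear forms are handled by polarisation. If $\Sigma$ is an $N\times N$ diagonal matrix of independent signs, the matrices $A,B$ have dimensions at most $N$, and $t\ge\log N$, the Khintchine inequalities give
\begin{align}
(\E\|A\Sigma B\|^t)^{1/t}&\le C\sqrt t\,\Big(\|A\|\max_l\|e_l^*B\|+\|B\|\max_l\|Ae_l\|\Big),\label{Kh1}\\
(\E\|A\Sigma B\|_\HS^t)^{1/t}&\le C\sqrt t\,\Big(\sum_l\|Ae_l\|^2\|e_l^*B\|^2\Big)^{1/2}.\label{Kh2}
\end{align}

\subsection*{Reduction to a few rows}
Given $p<N$, let $E=(e_1,\dots,e_p)$ and let $J$ be the $(N-p)\times N$ matrix which deletes the first $p$ coordinates. Split $Z$ into $Z_0=E^*Z$ and $Z_1=JZ$. Let $\nu$ be an isometry from $\F^p$ onto $\ker Z_1$, and set
\[
K=Z_1^*(Z_1Z_1^*)^{-1}J,\qquad \Gamma=Z_0\nu,\qquad L=E^*-Z_0K,\qquad F(z)=\Gamma-zL(1-zK)^{-1}\nu .
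\]
Then $\nu^*K=0$ and $KE=0$. Multiplication by $Z$ verifies the first of the identities
\begin{equation}\label{reduction}
Z^{-1}=K+\nu\Gamma^{-1}L,\qquad \frac{\det(Z-z)}{\det Z}=\det(1-zK)\,\frac{\det F(z)}{\det\Gamma},
\end{equation}
and the second follows from it. The spectral radius of $K$ will be shown to be small. The eigenvalues near the origin are then the zeros of $\det F$.

\subsection*{The triangular matrix}
For a set $S$ of row indices, put $\mathcal K_0^S=\{0\}$ and
\[
\mathcal K^S_{j}=\big\{v\in\F^N:\ \text{for some }u\in\mathcal K^S_{j-1},\ (Zv)_i=u_i\text{ for all }i\notin S\big\}.
\]
These spaces increase with $j$ and with $S$, and $\mathcal K_j^S$ does not depend on the rows in $S$. It is the Krylov space spanned by the vectors $Z^{-l}e_i$ with $i\in S$ and $1\le l\le j$, which are almost surely linearly independent for the sizes used below.

The Arnoldi process gives an orthonormal basis of it. Let $u_1,\dots,u_{|S|}$ be the vectors $e_i$, $i\in S$. Let $v_k$ be the normalised component of $Z^{-1}u_k$ orthogonal to $v_1,\dots,v_{k-1}$, and put $u_{k+|S|}=v_k$. After $j|S|$ steps the matrices $U=(u_k)$ and $V=(v_k)$ satisfy
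\begin{equation}\label{Arnoldi}
ZV=UT,
\end{equation}
where $T=T^S_j$ is upper triangular with positive diagonal.

A \emph{Bartlett matrix} $\Theta$ is an upper triangular matrix with independent columns, the $k$-th of which has density proportional to $\theta_k^{\beta k-1}e^{-\beta|\theta|^2/2}$ on $\F^{k-1}\times(0,\infty)$.

\begin{lemma}\label{Bartlett}
Let $\Gamma$ be a $p\times p$ Ginibre matrix. Let $w_1,\dots,w_k$ be orthonormal, with each $w_j$ a measurable function of $\Gamma^{-1}w_1,\dots,\Gamma^{-1}w_{j-1}$. Then $\Gamma^{-1}(w_1,\dots,w_k)=A\Theta^{-1}$, where $A$ is a uniformly distributed $p\times k$ isometry and $\Theta$ is an independent Bartlett matrix.
\end{lemma}
\begin{proof}
Given its values on $w_1,\dots,w_{j-1}$, the law of $\Gamma^{-1}$ is invariant under right multiplication by the rotations which fix these vectors. Hence one may take $w_j=e_j$. Orthonormalising the rows of $\Gamma$ from the last to the first gives the classical Bartlett decomposition $\Gamma=\Theta O^*$, with $O$ Haar distributed and independent of $\Theta$. It remains to take the first $k$ columns of $O\Theta^{-1}$.
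\end{proof}

The proof shows that $T$ is close in law to a Bartlett matrix, and that $T$ determines the eigenvalues near the origin with very high accuracy. The first statement follows from Lemma~\ref{Bartlett} when $m$ of the rows are Gaussian. A row enters $T$ only through its restriction to a Krylov space of the other rows. It can therefore be exchanged for a Gaussian row if that space is delocalised and free of arithmetic structure. Both properties are obtained by an induction on $j$ which uses the exchange itself.

Several ingredients have antecedents. A Hessenberg model of the Ginibre ensemble appears in \cite{KV}, and the projection of a few rows on the kernel of the others appears in \cite{TV10}. Arithmetic structure is measured by a variant of the least common denominator of \cite{RV08,RV09}, in a seminorm similar to that of \cite{TV08}. Its absence for single eigenvectors is proved in \cite{LO}. A net argument which loses a constant factor per coordinate is too costly for a subspace of polynomial dimension. It is replaced here by a volume computation with sharp exponential order, related in spirit to the inversion of randomness of \cite{Tikhomirov}.

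\section{Results}\label{Results}

\subsection{Comparison with the Ginibre ensemble near the origin}\label{Comparison}

The eigenvalues of a sign matrix take finitely many values, so a comparison with $G$ must allow a small displacement. Two multisets of $N$ complex numbers are called \emph{close} if they can be labelled so that, for each $i$, either $|\lambda_i-\lambda_i'|\le\exp(-N^c)$, or both $\lambda_i$ and $\lambda'_i$ have modulus greater than $N^c$.

\begin{theorem}\label{Main}
There is an absolute constant $c>0$ such that the following holds for every admissible $\xi$ and all $N\ge N_0(\xi)$. Let $\mathcal A$ and $\mathcal A'$ be Borel sets of multisets such that every multiset close to a member of $\mathcal A$ belongs to $\mathcal A'$. Then
\[
\PP(\Sp X\in\mathcal A)\le(1+N^{-c})\,\PP(\Sp G\in\mathcal A')+\exp(-N^c),
\]
where $G$ is the Ginibre matrix over the same field. The same inequality holds with $X$ and $G$ exchanged.
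\end{theorem}

The proof is given in Appendix~\ref{AppendixMain}. Its consequence for the minimum modulus is as follows. The laws of $G$ and $(1+t)G$ are at total variation distance at most $CNt$. Therefore $\PP(r<\rmin(G)\le(1+t)r)\le CNt$. Also $\PP(\rmin(G)\le t)\le\PP(s_N(G)\le t)\le CN^2t$. Hence $\PP(|\rmin(G)-r|\le\delta)\le CN^2\sqrt\delta$ for all $r\ge0$ and $0<\delta<1$. Theorem~\ref{Main} now gives, uniformly for $0\le r\le N^c/2$,
\begin{equation}\label{twotails}
\PP\big(\rmin(X)>r\big)=(1+O(N^{-c}))\,\PP\big(\rmin(G)>r\big)+O(e^{-N^c/3}),
\end{equation}
together with the same estimate for the events $\{\rmin\le r\}$. In what follows $c'=c/60$.

\subsection{The right tail of the distribution of the minimum modulus}\label{Right}

\begin{theorem}\label{RightTail}
For every admissible $\xi$, real or complex, and uniformly for $0\le r\le N^{c'}$,
\[
\PP\big(\rmin(X)>r\big)=(1+O(N^{-c'}))\,\PP\big(\rmin(G)>r\big).
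\]
\end{theorem}
\begin{proof}
By \eqref{twotails}, a crude lower bound on the Gaussian probability is enough. Apply \eqref{reduction} to $G$ with $p=\lfloor N^{c/10}\rfloor$. Then $\Gamma$ is a Ginibre matrix independent of $(K,L,\nu)$. By Lemma~\ref{Lower}(ii) and \eqref{Chevet} below, with probability at least $1/2$ the matrix $1-zK$ is invertible and $\|zL(1-zK)^{-1}\nu\|\le p$ for all $|z|\le p^{1/5}$. Independently, $\|\Gamma-2pI\|_\HS\le1$ with probability at least $e^{-Cp^3}$. On both events $F(z)$ is invertible throughout that disk. Thus $\PP(\rmin(G)>N^{c'})\ge\exp(-CN^{3c/10})$, which dominates the additive error in \eqref{twotails}.
\end{proof}

\subsection{The left tail of the distribution of the minimum modulus}\label{Left}

\begin{theorem}\label{LeftTail}
Let $\xi$ be real and admissible. There is $a=a(\xi)>0$ such that, as $N\to\infty$ and uniformly for $0\le r\le1$,
\[
\PP\big(\rmin(X)\le r\big)=(1+o(1))\,\PP\big(\rmin(G)\le r\big)+O(e^{-aN}).
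\]
If also $r\to0$, this probability is $\big(\sqrt{2/\pi}+o(1)\big)r+O(e^{-aN})$.
\end{theorem}

The proof is given in Appendix~\ref{AppendixLeft}. For complex entries, the two tails described in \cite{Auster} are recovered explicitly.

\begin{corollary}\label{Complex}
Let $\xi$ be complex and admissible, and let $N\to\infty$. If $r\to0$ with $r\ge\exp(-N^{c'})$, then $\PP(\rmin(X)\le r)=(1+o(1))r^2$. If $r\to\infty$ with $r\le N^{c'}$, then
\[
\PP\big(\rmin(X)>r\big)=(1+O(N^{-c'}))\prod_{k=1}^\infty\frac{\Gamma(k,r^2)}{\Gamma(k)}=\exp\Big(-\big(\tfrac14+o(1)\big)r^4\Big).
\]
\end{corollary}
\begin{proof}
Insert \eqref{product} in Theorem~\ref{RightTail} and in the left tail version of \eqref{twotails}. The factors with $k>N$ have product $1+O(e^{-N})$. The asymptotics of the infinite product are those of \cite{GHS,Forrester,Auster}.
\end{proof}

\section{Conclusions}\label{Conclusions}

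For symmetric subgaussian entries, discreteness has no effect on either tail of the minimum modulus in the ranges above. In particular, a random sign matrix leaves a disk of radius $N^{c'}$ about the origin empty with asymptotically the same probability as a real Ginibre matrix, however small that probability is. An exponentially small term is necessary in Theorem~\ref{LeftTail}, since a sign matrix has two equal rows with probability at least $2^{-N}$.

The exponents $c$ and $c'$ are very small, and the true range of universality of the right tail is not determined. Symmetry of the entries and the choice of the origin are both used in Lemma~\ref{Lower}, where the signs of the columns are randomised. The real Ginibre probability in Theorem~\ref{RightTail} has not been evaluated here, and for complex entries the left tail is obtained only down to stretched exponential radii.

\appendix
\section{Proof of Theorem~\ref{Main}}\label{AppendixMain}

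\subsection{Estimates for the lower rows}
With the notation of Section~\ref{Methods}, put
\[
M=Z_1/\sqrt N,\quad Q_\eta=\eta(M^*M+\eta^2)^{-1},\quad Q'_\eta=\eta(MM^*+\eta^2)^{-1},\quad \eta_0=p/N,\quad\Omega=(1+M^*M/\eta_0^2)^{1/4}.
\]
Note that $\Omega\ge1$ and $\Omega\nu=\nu$.

\begin{lemma}\label{Lower}
Let $N^{c/20}\le p\le m$ and $t=p^\gamma$. The following hold with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(i)] For $\eta_0\le\eta\le1$, the diagonal entries of $Q_\eta$ and $Q'_\eta$ lie in $[1/C,C]$. Every unit vector $v$ satisfies $\|v\|_\infty^2\le C(\eta_0+\|Mv\|)$.
\item[(ii)] $\|\Omega K\Omega^{-1}\|\le tp^{-1/4}$, $\ \|\Omega K\Omega^{-1}\|_\HS\le t$ and $\big|\|K\nu\|_\HS^2-1\big|\le tp^{-1/4}$.
\item[(iii)] If $\|Z_1u\|\le N^{1/6}\|u\|$ and $Z_1v=Ju$, then $\|u\|\le CN^{9/20}\|v\|$.
\end{enumerate}
Part (i) also holds with $X$ in place of $Z$, and all parts hold with $G$ in place of $Z$.
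\end{lemma}

\begin{proof}
(i) It suffices to treat dyadic multiples $\eta$ of $\eta_0$. Let $g=N^{-1}\Tr Q_\eta$ and $g'=N^{-1}\Tr Q'_\eta$, so that $g-g'=\eta_0/\eta\in[0,1]$. The Schur complement formula gives $(Q_\eta)_{ll}=(\eta+y^*Q''y)^{-1}$. Here $y$ is column $l$ of $M$, and $Q''$ is $Q_\eta'$ formed without that column. Both $\|Q''\|$ and $|\Tr Q''-\Tr Q'_\eta|$ are at most $1/\eta$. Since $t/(N\eta)=o(1)$, \eqref{HW} gives
\[
g'/2-o(1)\le 1/(Q_\eta)_{ll}\le 1+2g'+o(1).
\]
The same holds for $Q'_\eta$ with $g$ in place of $g'$. If $g\ge4$, then $g'\le1$, which is impossible. So $g'\le g\le4$, and all diagonal entries are at least $1/10$. Hence $g,g'\ge1/11$, and all diagonal entries are at most $C$. The last claim follows from $|v_l|^2\le\eta^{-1}(Q_\eta)_{ll}(\|Mv\|^2+\eta^2)$.

(ii) A principal $2\times2$ block of $W=(Z_1Z_1^*)^{-1}$ is the inverse of the Gram matrix of two rows, after projection on the orthogonal complement of the other rows. This complement has dimension $p+2$. By \eqref{HW},
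\begin{equation}\label{inverseGram}
W_{ij}=p^{-1}\big(\delta_{ij}+O(\sqrt{t/p})\big),\qquad \|W\|\le\|W\|_\HS\le CN\sqrt t\,p^{-3/2}.
\end{equation}
Since $(s^2+\eta_0^2)^{-1/2}\le C\int_{\eta_0}^\infty(s^2+\eta^2)^{-1}d\eta$, part (i) bounds the diagonal entries of $(M^*M+\eta_0^2)^{-1/2}$ and $(MM^*+\eta_0^2)^{-1/2}$ by $C\log N$. The inequality $\sqrt{1+y^2}\le1+y^2/\sqrt{1+y^2}$ gives
\[
K^*\Omega^2K\le J^*\big(W+p^{-1}(MM^*+\eta_0^2)^{-1/2}\big)J .
\]
Consequently, for every $l$,
\[
\|\Omega K\|^2\le CN\sqrt t\,p^{-3/2},\qquad\|\Omega Ke_l\|^2\le Cp^{-1}\log N,\qquad\|\Omega^{-1}e_l\|^2\le CpN^{-1}\log N .
\]
By symmetry of the entries, $Z_1\Sigma$ has the same law as $Z_1$. Condition on $Z_1$ and make this substitution. It preserves (i) and \eqref{inverseGram}, and it turns $\Omega K\Omega^{-1}$ into $\Sigma(\Omega K\Sigma\Omega^{-1})\Sigma$. The first two bounds follow from \eqref{Kh1}, \eqref{Kh2} and Markov's inequality.

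The substitution turns $\|K\nu\|_\HS^2$ into a quadratic form in the signs. Its matrix is the entrywise product of $J^*WJ$ and the transpose of $\Pi=\nu\nu^*$, and is positive semidefinite. By (i), $\Pi_{ll}\le Cp/N$. So this matrix has trace $1+O(\sqrt{t/p})$ and norm at most $\|W\|\max_l\Pi_{ll}\le C\sqrt{t/p}$. The third bound follows from \eqref{HW}.

(iii) Take $\eta=N^{-1/10}$ and $Q=\eta J^*Q'_\eta J$. Then $0\le Q\le1$, and $Q_{ll}\ge\eta/C$ for $l>p$. Let $Q^\circ$ be the off-diagonal part of $Q$. Let $B$ be the spectral projection of $M^*M$ on $[0,N^{-1/2}]$. By (i), $\|Be_l\|\le CN^{-1/8}$.

The substitution of $Z_1\Sigma$ for $Z_1$ fixes $Q$ and turns $B$ into $\Sigma B\Sigma$. By decoupling \cite[Section 6.1]{Vershynin}, the $L^t$ norm of $\|B\Sigma Q^\circ\Sigma B\|$ is at most four times that of $\|B\Sigma Q^\circ\Sigma'B\|$, where $\Sigma'$ is an independent copy of $\Sigma$. Apply \eqref{Kh1} in $\Sigma$, and then \eqref{Kh2} to each row of $Q^\circ\Sigma'B$. This bounds the $L^t$ norm by $CtN^{-1/8}=o(\eta)$. We may therefore assume that $\|BQ^\circ B\|=o(\eta)$.

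A unit vector $w$ in the range of $B$ has mass $o(1)$ on the first $p$ coordinates, so $w^*Qw\ge\eta/C$. If $u$ is as in the statement, then $\|u-Bu\|\le N^{-1/12}\|u\|=o(\sqrt\eta)\|u\|$. Hence
\[
\eta\|u\|^2/C\le u^*Qu=N\eta^2\,v^*M^*(MM^*+\eta^2)^{-1}Mv\le N\eta^2\|v\|^2 .
\]
Each estimate used above fails with probability at most $e^{-3t}$, and there are polynomially many of them.
\end{proof}

If $Z_0$ is a standard Gaussian matrix, then Chevet's inequality and Gaussian concentration give, on the event (ii) and with conditional probability at least $1-e^{-p}$,
\begin{equation}\label{Chevet}
\|L\Omega^{-1}\|\le1+C\sqrt p\,\|K\Omega^{-1}\|+C\|K\Omega^{-1}\|_\HS\le Ctp^{1/4}.
\end{equation}
From here until Section~\ref{Eigenvalues}, $p=m$ and so $t=\ell$.

\subsection{A local limit theorem}
Let $\xi'$ be an independent copy of $\xi$. For $s\in\F$ and $w\in\F^N$ put
\[
\psi(s)^2=\E\big[1-\cos\re\big(s(\xi-\xi')\big)\big],\qquad\psi(w)^2=\sum_l\psi(w_l)^2 .
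\]
The function $\psi$ satisfies the triangle inequality and $\psi(w)\le\|w\|$. Moreover $\psi(s)\ge|s|/C$ for $|s|\le1/C$.

Set $\alpha=N^{1/50}$ and $D_0=N^{1/45}$. An $N\times k$ isometry $V$ is called \emph{$D$-regular} if its rows have norm at most $N^{-1/42}$ and $\psi(V\theta)\ge\alpha$ whenever $D_0\le|\theta|\le D$. The bound on the rows alone implies $\psi(V\theta)\ge|\theta|/C$ for $|\theta|\le D_0$, and hence $D_0$-regularity. For $D_0\le D\le e^{2m}$ put
\[
\sigma=N^{1/500}/D,\qquad\tau=N^{1/250}/D\le N^{-0.018}.
\]

\begin{lemma}\label{LLT}
Let $k\le m$, let $V$ be $D$-regular and let $\|Y-V\|_\HS\le\tau$. Let $x$ be a row of $N$ independent copies of $\xi$, and $g$ an independent standard Gaussian row in $\F^k$. Then the density of $xY+\sigma g$ is everywhere at most $2(\beta/2\pi)^{\beta k/2}$. At points with $|y|\le m$ it equals
\[
(1+O(N^{-1/100}))\,(\beta/2\pi)^{\beta k/2}e^{-\beta|y|^2/2}.
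\]
\end{lemma}
\begin{proof}
Identify $\F^k$ with $\mathbb R^{\beta k}$ through the pairing $\re(y\theta)$. Let $\Phi$ be the Laplace transform of $xY+\sigma g$, an entire function on $\mathbb C^{\beta k}$. For every real $s$, the density at $y$ is
\[
(2\pi)^{-\beta k}\int\Phi(s+\mathrm i\theta)e^{-(s+\mathrm i\theta)\cdot y}\,d\theta .
\]
The rows of $Y$ have norm at most $2N^{-0.018}$, $\|Y^*Y-I\|\le3\tau$, and the third moments of $\xi$ vanish. Taylor expansion in each coordinate therefore gives
\[
\Phi(w)=\exp\big(w\cdot w/(2\beta)+O(N^{-0.015})\big)\qquad(|w|\le3m).
\]
For $s=\beta y$ with $|y|\le m$, the region $|\theta|\le m$ thus contributes the stated Gaussian term.

For scalars $u,v$ with $|u|=o(1)$, the symmetry of $(\xi,\xi')$ gives
\[
1-\frac{|\E e^{\re(u\xi)+\mathrm i\re(v\xi)}|^2}{(\E e^{\re(u\xi)})^2}
=\frac{\E\big[\cosh\re(u(\xi+\xi'))\,\big(1-\cos\re(v(\xi-\xi'))\big)\big]}{(\E e^{\re(u\xi)})^2}\ge\frac{\psi(v)^2}2 .
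\]
Hence $|\Phi(s+\mathrm i\theta)|\le\Phi(s)\exp(-\psi(Y\theta)^2/4-\sigma^2|\theta|^2/4)$. Since $\tau D=o(\alpha)$, we have $\psi(Y\theta)\ge\min(|\theta|,\alpha)/C$ for $|\theta|\le D$. The integral of the last exponential over $|\theta|>m$ is thus at most
\[
C^ke^{-m^2/C}+(CD)^{2k}e^{-\alpha^2/C}+(C/\sigma)^{2k}e^{-\sigma^2D^2/8}\le e^{-m},
\]
because $k\log D\le2N^{1/500}$. This proves the second claim. The choice $s=0$, with absolute values inside the integral, proves the first.
\end{proof}

\subsection{Absence of arithmetic structure}

\begin{lemma}\label{Arithmetic}
Fix $C_0$. With probability at least $1-e^{-\sqrt N}$ the following holds. Let $k\le m$, and let $V$ be an $N\times k$ isometry whose rows have norm at most $N^{-1/42}$. If $Z_1V=JVH$ for some $H$ with $\|H\|\le C_0N^{9/20}$, then $V$ is $e^{2m}$-regular.
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, for $s>0$,
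\[
\E\det(Z_1^*Z_1+s)\le\E\det(Z^*Z+s)\le2N!\sum_j\binom Nj\frac{s^j}{j!}\le2N!\,e^{2\sqrt{Ns}} .
\]
So, outside an event of probability $me^{-N/m}$,
\begin{equation}\label{determinant}
\det(Z_1^*Z_1+N/k^2)\le(N/e)^Ne^{4N/k}\qquad\text{for all }k\le m .
\end{equation}
Suppose that the conclusion fails for $(V,H)$. Then $V$ is $D$-regular but not $2D$-regular for some $D=2^jD_0\le e^{2m}$. Replace $H$ by a point of a $\sigma$-net, in Hilbert--Schmidt norm, of the set $\{\|H\|\le C_0N^{9/20}\}$. Now $\|Z_1V-JVH\|_\HS\le\sigma$. There are $e^{o(N)}$ choices of $(k,D,H)$. Fix one of them.

Let $\mathcal Y\subset\F^{N\times k}$ be the set of matrices within Hilbert--Schmidt distance $\tau$ of an isometry which is $D$-regular but not $2D$-regular. Define
\[
\mathcal I=\int_{\mathcal Y}\exp\Big(-\frac{\beta}{2\sigma^2}\|Z_1Y-JYH\|_\HS^2\Big)dY,\qquad \mathcal I_0=\Big(\frac{2\pi e\sigma^2}{\beta N}\Big)^{\beta Nk/2}.
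\]

\textit{\textbf{Lower bound.}} Suppose that \eqref{determinant} holds and that $V$ as above exists. For $Y=V+\Delta$,
\begin{align*}
\|Z_1Y-JYH\|_\HS^2&\le(1+\tfrac1k)\|Z_1\Delta\|_\HS^2+4k\big(\|H\|^2\|\Delta\|_\HS^2+\sigma^2\big)\\
&\le(1+\tfrac1k)\Tr\Delta^*(Z_1^*Z_1+N/k^2)\Delta+4k\sigma^2 .
\end{align*}
Insert this in $\mathcal I$. Under the resulting Gaussian weight, $\|\Delta\|_\HS^2$ has mean at most $\sigma^2k^3\le\tau^2/2$. So at least half of its mass lies in $\{\|\Delta\|_\HS\le\tau\}$, where $Y\in\mathcal Y$. Therefore
\[
\mathcal I\ge\tfrac12e^{-4k}\Big(\frac{2\pi\sigma^2}{\beta(1+1/k)}\Big)^{\beta Nk/2}\det(Z_1^*Z_1+N/k^2)^{-\beta k/2}\ge e^{-CN}\mathcal I_0 .
\]

\textit{\textbf{Upper bound.}} For fixed $Y\in\mathcal Y$, the density bound of Lemma~\ref{LLT} shows that each row of $Z_1$ contributes a factor at most $2\sigma^{\beta k}$ to the mean of the integrand. The noise in $Z_1$ only shifts the point at which the density is evaluated.

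Let $\mu$ be the law of an $N\times k$ Gaussian matrix with entries of variance $1/N$. On $\mathcal Y$ we have $\|Y\|_\HS^2\le k+1$, so the density of $\mu$ there is at least $e^{-N}(\beta N/2\pi e)^{\beta Nk/2}$. Since $\sigma^{-\beta km}=e^{o(N)}$,
\[
\E\,\mathcal I\le(2\sigma^{\beta k})^{N-m}\operatorname{vol}(\mathcal Y)\le e^{CN}\mathcal I_0\,\mu(\mathcal Y).
\]
Every $Y\in\mathcal Y$ satisfies $\psi(Y\theta)\le2\alpha$ for some $\theta$ in a fixed $1$-net of $\{D\le|\theta|\le2D\}$, which has $e^{o(N)}$ points. At least half of the coordinates of $Y\theta$ then lie in $\{s:\psi(s)\le3\alpha/\sqrt N\}$. By the triangle inequality, two points of this set at distance at most $1/C$ are at distance $O(\alpha/\sqrt N)$.

Under $\mu$ the coordinates of $Y\theta$ are independent Gaussian variables of variance at least $D_0^2/N$. Each of them therefore lies in that set with probability at most $C\alpha/D_0=CN^{-1/450}$. It follows that $\mu(\mathcal Y)\le e^{CN}N^{-N/900}$.

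By Markov's inequality, $\mathcal I\ge e^{-CN}\mathcal I_0$ has probability at most $e^{CN}N^{-N/900}$. A union bound over $(k,D,H)$ completes the proof.
\end{proof}

\subsection{Matrices with $m$ Gaussian rows}

\begin{lemma}\label{GaussianRows}
The following holds if $\gamma$ is a sufficiently small absolute constant. Fix $Z_1$ satisfying Lemma~\ref{Lower}, and let $Z_0$ be a standard Gaussian $m\times N$ matrix. Let $S\subset\{1,\dots,m\}$ and $j|S|\le\ell$. Then, for every measurable $\Psi$ with values in $[0,1]$,
\[
|\E\Psi(T_j^S)-\E\Psi(\Theta)|\le m^{-1/8}\,\E\Psi(\Theta)+e^{-\ell},
\]
where $\Theta$ is a Bartlett matrix of size $j|S|$.
\end{lemma}
\begin{proof}
Write $O_*(y)$ for a quantity bounded in norm by $y$ times a fixed absolute power of $\ell$. The matrix $\Gamma=Z_0\nu$ is Ginibre. It is independent of $L$, since $\nu^*K=0$.

Orthonormalise the vectors $Lu_k$, writing $LU=WP$ with $W$ an isometry and $P$ upper triangular with non-negative diagonal. In case of linear dependence, complete $W$ by any fixed rule. By \eqref{reduction}, given $L$, the columns of $W$ are chosen as in Lemma~\ref{Bartlett}. Thus $\Gamma^{-1}W=A\Theta^{-1}$, where $A=(a_k)$, $\Theta$ and $L$ are independent.

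When $P$ is invertible, put $\Xi=KUP^{-1}\Theta$. Let $P'$ be the upper triangular matrix with positive diagonal such that $P'^*P'=I+\Xi^*\Xi$. Then \eqref{reduction} reads $Z^{-1}U=(\nu A+\Xi)\Theta^{-1}P$, and so
\begin{equation}\label{Texplicit}
V=(\nu A+\Xi)P'^{-1},\qquad T=P^{-1}\Theta P'^{-1}.
\end{equation}
These identities also hold for the first $k$ columns, for each $k$.

By Lemma~\ref{Lower}(ii) and \eqref{HW} on the sphere, with high probability
\[
\|\Omega K\nu A\|=O_*(m^{-1/2}),\qquad (K\nu A)^*K\nu A=m^{-1}\big(I+O_*(m^{-1/4})\big).
\]
Given $A$, the matrix $Z_0K\nu A$ has independent Gaussian rows. Its Gram matrix is then $I+O_*(m^{-1/4})$ and its entries are $O_*(m^{-1/2})$. By Lemma~\ref{Lower}(i), $\|E^*\nu\|\le Cm/\sqrt N$. Hence the vectors $Le_i=e_i$, $i\in S$, and $L\nu a_k$ have joint Gram matrix $I+O_*(m^{-1/4})$. Also $\|L\Omega^{-1}\|=O_*(m^{1/4})$ by \eqref{Chevet}. All this fails with probability at most $e^{-2\ell}$. Fix $(A,L)$ for which it holds.

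We claim that, as long as the columns of $\Theta$ have norm at most $2\ell$,
\begin{equation}\label{induction}
\|\Omega(v_k-\nu a_k)\|\le m^{-2/5}.
\end{equation}
Assume this for all indices below $k$, and consider the first $k$ columns of each matrix. Each column of $U$ is either some $e_i$ with $i\in S$, or an earlier $v_l$. So the columns of $LU$ are within $O_*(m^{1/4-2/5})$ of the nearly orthonormal vectors above, and $P=I+O_*(m^{-3/20})$. Moreover
\[
\|\Omega KU\|=O_*(m^{-1/2}+m^{-1/4-2/5})=O_*(m^{-1/2}).
\]
Hence $\|\Omega\Xi\|=O_*(m^{-1/2})$ and $P'=I+O_*(m^{-1})$. By \eqref{Texplicit}, the left side of \eqref{induction} is $O_*(m^{-1/2})$. This closes the induction if $\gamma$ is small.

Now condition also on the first $k-1$ columns of $\Theta$, assumed to have norm at most $2\ell$. This fixes the first $k-1$ columns of $T$ and the first $k$ columns of $U$ and $P$. By \eqref{Texplicit}, column $k$ of $T$ is a smooth function of column $k$ of $\Theta$. On the ball of radius $2\ell$ in $\F^{k-1}\times\mathbb R$, this function is within $O_*(m^{-3/20})$ of the identity in $C^1$ norm. It multiplies the last coordinate by $1+O_*(m^{-3/20})$.

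The function is therefore injective on that ball, and its image contains the ball of radius $\ell$. On the smaller ball it changes the Bartlett density by a factor $1+O_*(m^{-3/20})$. A column of $\Theta$ has norm above $\ell/2$ with probability at most $e^{-3\ell}$.

Let $\pi_k$ be the expectation of $\Psi$ when its first $k$ columns are those of $T$ and the others are independent Bartlett columns. We have shown that
\[
|\pi_k-\pi_{k-1}|\le O_*(m^{-3/20})\,\pi_{k-1}+Ce^{-2\ell}.
\]
Iterating over at most $\ell$ values of $k$ proves the lemma, for $\gamma$ small.
\end{proof}

\subsection{Exchange of the rows}

\begin{lemma}\label{Exchange}
Let $T=T_d^{\{1,\dots,b\}}$ be formed from $Z=X+e^{-m}G'$. For every measurable $\Psi$ with values in $[0,1]$,
\[
|\E\Psi(T)-\E\Psi(\Theta)|\le2m^{-1/8}\,\E\Psi(\Theta)+e^{-\ell/2}.
\]
\end{lemma}
\begin{proof}
Condition on $Z_1$ satisfying Lemmas~\ref{Lower} and \ref{Arithmetic}, with $C_0$ the constant of Lemma~\ref{Lower}(iii). A \emph{hybrid} is a matrix obtained from $Z$ by replacing a fixed subset of its first $m$ rows by independent standard Gaussian rows. Call a subspace \emph{tame} if $\|Z_1u\|\le N^{1/6}\|u\|$ on it.

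Let $q_j$ be the largest probability that $\mathcal K_j^S$ is not tame, over all hybrids and all $S\subset\{1,\dots,m\}$ with $|S|\le b+d-j$. Then $q_0=0$. All the spaces below have dimension at most $3d^2\le\ell$.

Let $1\le j\le d$, $|S|\le b+d-j$ and $i\le m$, and put $S'=S\cup\{i\}$. Let $V'$ be an isometry onto $\mathcal K^{S'}_j$, chosen as a function of the rows other than row $i$. Since $\mathcal K_j^S\subset\mathcal K_j^{S'}$, both $\mathcal K_j^S$ and $T_j^S$ depend on row $i$, denoted $x$, only through $xV'$.

Suppose that $\mathcal K_{j-1}^{S'}$ is tame. This event does not involve row $i$, and it fails with probability at most $q_{j-1}$. For $v\in\mathcal K_j^{S'}$ choose $u\in\mathcal K_{j-1}^{S'}$, linearly in $v$, with $Z_1v=Ju$. By Lemma~\ref{Lower}(iii), this gives
\[
Z_1V'=JV'H\qquad\text{with}\qquad\|H\|\le C_0N^{9/20}.
\]
By Lemma~\ref{Lower}(i), the rows of $V'$ have norm at most $CN^{-1/40}$. So $V'$ is $e^{2m}$-regular by Lemma~\ref{Arithmetic}.

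Apply Lemma~\ref{LLT} with $Y=V'$ and $D=N^{1/500}e^m$, for which $\sigma=e^{-m}$. The density of $xV'$ for a row of $Z$ is the standard Gaussian density times $1+O(N^{-1/100})$ on $\{|y|\le m\}$. By \eqref{HW}, both laws give mass at most $e^{-m}$ to the complement.

Let $\Psi$ be a function of $(\mathcal K_j^S,T_j^S)$ with values in $[0,1]$. Let $\E'$ denote expectation when all the first $m$ rows are Gaussian. Exchanging the rows one at a time gives, for every hybrid,
\begin{equation}\label{swap}
|\E\Psi-\E'\Psi|\le CmN^{-1/100}\,\E'\Psi+Cm(q_{j-1}+e^{-m}).
\end{equation}
By \eqref{Arnoldi}, $\mathcal K_j^S$ is tame when $\|T_j^S\|\le\ell^2$. By Lemma~\ref{GaussianRows}, this fails with probability at most $2e^{-\ell}$ under $\E'$. So \eqref{swap} gives $q_j\le Cm(q_{j-1}+e^{-\ell})$, and hence
\[
q_j\le(Cm)^de^{-\ell}\le e^{-3\ell/4}\qquad(j\le d).
\]
Finally, apply \eqref{swap} with $j=d$ and $S=\{1,\dots,b\}$, use Lemma~\ref{GaussianRows}, and average over $Z_1$.
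\end{proof}

\subsection{From the triangular matrix to the eigenvalues}\label{Eigenvalues}
Use the reduction \eqref{reduction} with $p=b$ and with the basis $\nu=(v_1,\dots,v_b)$ of $\ker Z_1$. Call a sample $(X,Z)$ \emph{good} if
\[
\|\Omega K\Omega^{-1}\|\le\frac1{100R},\qquad\|Z\|\le N,\qquad\|Z-X\|\le Ne^{-m},\qquad\min_{k\le b}T_{kk}\ge e^{-b}.
\]
By Lemmas~\ref{Lower} and \ref{Exchange}, this fails with probability at most $2e^{-R^2}$.

For a good sample, $F$ is holomorphic on $|z|\le50R$ with $\|F\|\le N^2$. By \eqref{reduction}, the zeros of $f=\det F$ in this disk are the eigenvalues of $Z$, with multiplicity. Moreover $|f|\le e^{b^2}$ and $|f(0)|=\prod_{k\le b}T_{kk}\ge e^{-b^2}$.

The first $d$ Taylor coefficients of $F$ are functions of $T$. Indeed, let $h$ consist of the first $b$ rows of $T$, and let $H$ consist of the remaining rows followed by $b$ zero rows. Then \eqref{Arnoldi} reads $ZV=Eh+VH$. Let $y_0$ be the matrix of the first $b$ coordinate vectors of $\F^{bd}$. For $1\le j<d$, triangularity gives a unique $y_j$ whose first $b$ rows vanish and such that $Hy_j=y_{j-1}$. It is supported on the first $(j+1)b$ rows. Now $Z_1Vy_j=JVy_{j-1}$ and $\nu^*Vy_j=0$, so $Vy_j=K^j\nu$. The coefficient of $z^j$ in $F$ is therefore
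\[
Z_0K^j\nu-E^*K^{j-1}\nu=hy_j ,
\]
and the constant coefficient is $hy_0$.

Consequently, two good samples $(X,Z)$ and $(\tilde X,\tilde Z)$ with the same $T$ satisfy $|f-\tilde f|\le e^{-d}$ on $|z|\le2R$.

By Jensen's formula, $f$ has at most $Cb^2$ zeros $\lambda_i$ in $|z|<4R$. Divide $f$ by their Blaschke product for that disk and apply Harnack's inequality. This gives
\[
|f(z)|\ge e^{-Cb^2}\prod_i\frac{|z-\lambda_i|}{8R}\qquad(|z|\le2R).
\]
Let $\mathcal D$ be the union of the open disks of radius $e^{-2R}$ about the $\lambda_i$. Its components have diameter less than $e^{-R}$. On $\{|z|\le2R\}\setminus\mathcal D$ we have $|f|\ge2e^{-b^3}$, and hence $|\tilde f|\ge e^{-b^3}$, since $d=b^4$. By Rouch\'e's theorem, $Z$ and $\tilde Z$ have equally many eigenvalues in each component of $\mathcal D$ which meets $\{|z|\le R\}$. They have no other eigenvalues in $\{|z|\le R\}$.

It remains to remove the noise. The identities
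\[
J(Z-z)(1-zK)^{-1}K=J,\qquad(Z-z)(1-zK)^{-1}\nu=EF(z)
\]
show that, on $\{|z|\le2R\}\setminus\mathcal D$,
\[
\|(Z-z)^{-1}\|\le N^C\big(1+\|F(z)^{-1}\|\big)\le e^{2b^3}.
\]
Since $Ne^{-m}e^{2b^3}<1$, no eigenvalue enters this set along the segment from $Z$ to $X$. The same holds for $\tilde Z$ and $\tilde X$. Hence $\Sp X$ and $\Sp\tilde X$ are close.

Let $\mathcal T$ be the set of values of $T$ at good samples with $\Sp X\in\mathcal A$. It is an analytic set, so it is measurable for every law considered. Every good sample with $T\in\mathcal T$ has its spectrum in $\mathcal A'$. Apply Lemma~\ref{Exchange} to the indicator of $\mathcal T$, once for $\xi$ and once for the standard Gaussian variable. This gives
\[
\PP(\Sp X\in\mathcal A)\le(1+5m^{-1/8})\,\PP(\Sp G\in\mathcal A')+Ce^{-R^2}.
\]
The argument is symmetric in the two ensembles. Theorem~\ref{Main} follows from \eqref{parameters}. \qed

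\section{Proof of Theorem~\ref{LeftTail}}\label{AppendixLeft}

Let $s\le s'$ be the two smallest singular values of $X$, and let $Xv=su$ with unit singular vectors $u,v$. Besides \eqref{SSS}, the following estimates of \cite{RV08,RV09} are used. For some $a>0$ and all $t\ge0$,
\begin{equation}\label{RV}
\PP(s\le t)\le Ct\sqrt N+e^{-aN},\qquad\PP(s'\le t)\le Ct^2N+e^{-aN}.
\end{equation}
The second is the bound for $N\times(N-1)$ matrices combined with interlacing. Moreover, let $n_i$ be a unit normal to the rows other than row $X_i$. Outside an event of probability $e^{-aN}$ determined by those rows, $\PP(|X_in_i|\le t\mid n_i)\le Ct+Ce^{-aN}$ for all $t\ge0$.

We first show that
\begin{equation}\label{tiny}
\PP\big(\rmin(X)\le r\big)=\big(\sqrt{2/\pi}+o(1)\big)r\qquad\text{uniformly for }e^{-aN/2}\le r\le N^{-10}.
\end{equation}
The event in question implies $s\le r$. Let
\[
\mathcal B=\big\{0<s\le r,\quad s'\ge r^{2/3},\quad\|u\|_\infty\le N^{-0.45},\quad\|v\|_\infty\le N^{-0.45}\big\}.
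\]
Then $\PP(\{s\le r\}\setminus\mathcal B)=o(r)$. Indeed, the events $s=0$ and $s'<r^{2/3}$ have probability $o(r)$ by \eqref{RV}. Outside them, suppose that $s\le r$ and choose $i$ with $|u_i|\ge N^{-1/2}$. The normal $n_i$ is proportional to $X^{-1}e_i=s^{-1}u_iv+O(1/s')$. So $|X_in_i|\le r\sqrt N$, and $n_i$ is within $C\sqrt Nr^{1/3}$ of $\pm v$.

By Lemma~\ref{Lower}(i), applied to $N-m$ rows other than $X_i$, we have $\|n_i\|_\infty\le N^{-0.49}$ with probability at least $1-e^{-\ell}$. The failure of the bound on $\|v\|_\infty$ thus contributes at most $CN(e^{-\ell}r\sqrt N+e^{-aN})=o(r)$. Transposition gives the same for $u$.

Let $O$ be an independent uniform signed permutation matrix. Then $OX$ has the law of $X$, and $s$ and $\mathcal B$ are unchanged. On $\mathcal B$, the matrix $s(OX)^{-1}$ is within $r^{1/3}$ of $B=v(Ou)^{\mathsf T}$ in norm. Put $g=\sqrt N\Tr B$. The formula
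\[
(z-B)^{-1}=\frac1z+\frac{B}{z(z-\Tr B)}
\]
and continuity of the eigenvalues show that $s(OX)^{-1}$ has spectral radius $|g|/\sqrt N+O(r^{1/6})$. So, with $y=s\sqrt N/r$, the event $\rmin(OX)\le r$ on $\mathcal B$ takes the form $y\le|g|+o(1)$.

Condition on $X\in\mathcal B$ and write $g=\sqrt N\sum_l\varepsilon_lu_{\pi(l)}v_l$, with independent signs $\varepsilon_l$ and a uniform permutation $\pi$. The sum $N\sum_lu_{\pi(l)}^2v_l^2$ has mean one and variance at most $CN\|u\|_\infty^2\|v\|_\infty^2=o(1)$. Each term of $g$ is at most $N^{-0.4}$. So $\E g^2=1$, and $g$ converges in law to a standard normal variable $\mathcal N$, uniformly on $\mathcal B$.

The conditional probability of $\rmin(OX)\le r$ is therefore $\PP(|\mathcal N|\ge y\mid y)+o(1)$, and it is at most $4/y^2$ for $y\ge1$. By \eqref{SSS}, $\PP(y\le t)=(1+o(1))tr$ for fixed $t>0$. By \eqref{RV}, $\PP(y\le t)\le Ctr$ for all $t\ge1$. Integrating over $y$ gives
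\[
r^{-1}\,\PP\big(\rmin(X)\le r\big)\longrightarrow\int_0^\infty\PP(|\mathcal N|\ge t)\,dt=\sqrt{2/\pi},
\]
which is \eqref{tiny}.

Estimate \eqref{tiny} applies to $G$ as well as to $X$. With monotonicity in $r$, it proves the comparison for $r\le N^{-10}$, with $a/2$ in place of $a$. It also gives $\PP(\rmin(G)\le r)\ge N^{-10}/2$ for $r\ge N^{-10}$. In that range the comparison follows from the left tail version of \eqref{twotails}.

Finally, consider the real Ginibre ensemble on the unit disk. The density of its real eigenvalues converges uniformly to $(2\pi)^{-1/2}$ \cite{EKS}. The density of its non-real eigenvalues and the two-point function of its real eigenvalues are bounded uniformly in $N$ \cite{BS,Sinclair}. Hence $\PP(\rmin(G)\le r)=(\sqrt{2/\pi}+o(1))r+O(r^2)$, which gives the last assertion. \qed

\end{document}
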